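# The Minimax Rate of Differentially Private Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clustering trains $k$ models for $M$ clients, and each client uses the model that fits it best. Existing private methods are analyzed under separation and initialization assumptions, so it is unclear how much of their loss in utility is unavoidable. We settle this for convex Lipschitz losses in $d$ dimensions, with no such assumptions. Let $N=\varepsilon M/k$. For $k\ge2$ and $d\gtrsim\log k$, the optimal excess loss under client-level $(\varepsilon,\delta)$-differential privacy is, up to logarithmic factors,

$$
\min\left\{1,\ \frac{\sqrt d+\min\{d,\,N^{2/3}\}}{N}\right\}.
$$

With known cluster labels the rate is $\sqrt d/N$. Having to discover the clusters therefore costs a factor $\sqrt d$ in low dimension, and only logarithmic factors in high dimension. The upper bound rests on a new privacy mechanism, which samples from the Rényi center of a Gaussian channel. It releases noisy hints about a near-minimizer of an arbitrary nonconvex score, with error independent of the dimension. The lower bound holds even for balanced, well-separated clusters.

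## 1 Introduction

Clustered federated learning serves a heterogeneous population with a few shared models [1, 2]. Yang, Hu, Kim and Li [3] observe that it interacts poorly with differential privacy (DP), because a small cluster has too few clients to average out the noise. Their method, RR-Cluster, moves random updates into small clusters. Its convergence proof assumes that the optimal models are separated and that training starts near them.

This leaves a basic question: *how well can any private algorithm cluster, and are small clusters the only obstacle?*

If the labels are given, one solves $k$ private convex problems, and the optimal excess loss is $\tilde\Theta(k\sqrt d/(\varepsilon M))$ [4]. Without labels the objective is nonconvex. To our knowledge, the best general guarantee is then the $\tilde O(kd/(\varepsilon M))$ of the exponential mechanism [5]. We show that each of these two rates is correct in part of the range, and that a third regime lies between them.

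| Dimension ($N=\varepsilon M/k$) | Known labels | Unknown labels (this work) |
|---|---|---|
| $\log k\lesssim d\le N^{2/3}$ | $\sqrt d/N$ | $d/N$ |
| $N^{2/3}\le d\le N^{4/3}$ | $\sqrt d/N$ | $N^{-1/3}$ |
| $N^{4/3}\le d\le N^{2}$ | $\sqrt d/N$ | $\sqrt d/N$ |

*Table 1: Optimal excess loss, up to logarithmic factors.*

We make three contributions.

- We give Hint-Cluster, an algorithm with excess loss $\tilde O(N^{-1/3}+\sqrt d/N)$ on every dataset (Section 3). Its first step, the Rényi-center mechanism, applies to any low-sensitivity score.
- We prove matching lower bounds in $M$, $k$, $d$ and $\varepsilon$ (Section 4.3). They identify a cost of private clustering that rebalancing cannot remove.
- The optimal algorithm is not computationally efficient. We give a first-order variant that keeps the $\sqrt d$ dependence and runs in polynomial time for fixed $k$ and accuracy (Section 4.4).

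## 2 Related Works and Background

**Federated Clustering.** The objective we study underlies IFCA [1] and hypothesis-based clustering [2]. Ding et al. [6] call it sum-of-minimum optimization. Private versions include [3, 7], and neither gives a minimax rate.

**Differentially Private Clustering.** For $k$-means and $k$-median, Ghazi, Kumar and Manurangsi [8] obtain ratio $1+\alpha$ with total additive error $\tilde O_\alpha((k\sqrt d+k^2)/\varepsilon)$. Peter, Tsfadia and Ullman [9] prove a lower bound $\tilde\Omega(k\sqrt d)$ at $\varepsilon=1$. The algorithm of [8] clusters a random projection of the data and then solves convex problems in the original space. We keep this two-stage outline. However, a general convex loss has no data point to project, so both stages need new ideas.

**Tools.** The distribution our mechanism samples from is known in information theory as a Rényi–Gallager center, and its optimality condition is classical [10]. We are not aware of its earlier use for privacy. Our training step combines noisy gradient descent [4] with Hedge [11]. The subsampling analysis draws on stochastic localization [12] and chained mutual information bounds [13]. The lower bounds use fingerprinting [14], Feldman's random convex functions [15], and the fact that DP prevents overfitting [16].

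Two datasets of $M$ clients are adjacent if they differ in one client's loss function. Removing a client corresponds to replacing its loss by zero. As in [3], the server is trusted.

**Definition 2.1 (DP and Rényi DP [17, 18]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and adjacent $D,D'$. It is $(\lambda,\varepsilon)$-RDP if $D_\lambda(\mathcal A(D)\|\mathcal A(D'))\le\varepsilon$ for all adjacent $D,D'$, where $D_\lambda(P\|Q)=\frac1{\lambda-1}\ln\int P^\lambda Q^{1-\lambda}$.

We use three facts from [18]. RDP parameters of a common order add under adaptive composition. Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ is $(\lambda,\lambda\Delta^2/(2\sigma^2))$-RDP. Finally, $(\lambda,\varepsilon)$-RDP implies $(\varepsilon+\ln(1/\delta)/(\lambda-1),\delta)$-DP.

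## 3 Differentially Private Federated Clustering with Hints

We first state the problem. We then show how to train given hints, and how to produce the hints privately.

### 3.1 Problem Formulation

Let $\mathbb B$ be the unit ball of $\mathbb R^d$ and let $\Theta=\mathbb B^k$. Client $i\in[M]$ holds a convex, 1-Lipschitz loss $F_i$ on $\mathbb B$. We write $\nabla F_i$ for a measurable choice of subgradient of norm at most 1. For $\theta=(\theta_1,\dots,\theta_k)\in\Theta$, define

$$
\ell_i(\theta)=\min_{j\in[k]}F_i(\theta_j),\qquad
\mathcal L(\theta)=\frac1M\sum_{i=1}^M\ell_i(\theta),\qquad
\mathcal L^*=\min_\Theta\mathcal L .
$$

The minimax excess loss is

$$
\mathcal E=\inf_{\mathcal A\ (\varepsilon,\delta)\text{-DP}}\ \sup_D\ \big(\mathbb E\,\mathcal L(\mathcal A(D))-\mathcal L^*\big).
$$

Throughout, $M\ge2$, $0<\varepsilon\le1$, $0<\delta\le1/2$, $N=\varepsilon M/k$ and $\Lambda=\ln(2Mk)$. For the upper bounds we subtract constants so that $F_i(0)=0$, which gives $|\ell_i|\le1$. We repeatedly use

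$$
\ell_i(\theta)-\ell_i(\theta')\le\max_j\,[F_i(\theta_j)-F_i(\theta'_j)].\tag{1}
$$

### 3.2 Training with Hints

Suppose the server could broadcast, in each round, a very noisy copy $y^t$ of a good solution $\theta^\circ$. Such a copy is useless as a model, since its noise grows with $d$. A client, however, needs only its inner products with $k$ gradients, and the noise in those does not depend on $d$. The following property is all that we need. Write $y^{<t}=(y^0,\dots,y^{t-1})$.

**Definition 3.1 (Valid hints).** Let $\theta^\circ\in\Theta$ and $y=(y^0,\dots,y^{2T-1})\in(\mathbb R^{kd})^{2T}$ be jointly distributed. We call $y$ *valid hints for* $\theta^\circ$ if, for all measurable maps $u^t=u^t(y^{<t})\in\mathbb R^{kd}$,

$$
\mathbb E\exp\Big(\sum_t\big[\langle u^t,y^t-\theta^\circ\rangle-\tfrac k2\|u^t\|^2\big]\Big)\le1.\tag{2}
$$

For example, independent draws from $\mathcal N(\theta^\circ,kI)$ are valid. Training uses the first $T$ hints. The others appear only in the analysis.

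> **Algorithm 1: Training with hints**
>
> **Input:** hints $y$ and noise level $\sigma$. Set $\theta^0=0$, $\kappa=\sqrt{\ln(2k)/(kT)}$ and $\gamma=\sqrt{k/(T(1+kd\sigma^2))}$.
>
> For $t=0,\dots,T-1$:
>
> 1. The server broadcasts $\theta^t$ and $y^t$.
> 2. Client $i$ computes $g^t_{ij}=\nabla F_i(\theta^t_j)$ and $r^t_{ij}=\langle g^t_{ij},\theta^t_j-y^t_j\rangle$ for $j\in[k]$.
> 3. Client $i$ sets weights $w^t_{ij}\propto\exp(\kappa\sum_{s<t}r^s_{ij})$ with $\sum_jw^t_{ij}=1$, and sends $(w^t_{ij}g^t_{ij})_{j\in[k]}$.
> 4. The server averages the $M$ messages into $G^t$ and draws $\zeta^t\sim\mathcal N(0,\sigma^2I)$. It sets $\theta^{t+1}=\Pi_\Theta\big(\theta^t-\gamma(G^t+\zeta^t)\big)$, where $\Pi_\Theta$ is Euclidean projection.
>
> **Return** $\bar\theta=\frac1T\sum_{t<T}\theta^t$.

In IFCA and RR-Cluster, a client picks its best current model. Here a client favors the model that, by its own loss, lags furthest behind the corresponding model of $\theta^\circ$. Cluster sizes never appear.

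### 3.3 The Rényi-Center Mechanism

We must now release valid hints for a near-minimizer of a nonconvex function. Adding noise to an exact minimizer is not private, because the minimizer can jump. Choosing it by the exponential mechanism costs $kd$. We instead sample the hints directly.

Let $\varphi_\theta(y)$ be the density of $2T$ independent draws from $\mathcal N(\theta,kI)$. Fix a finite set $\Theta_0\subset\Theta$, a score $q:\Theta_0\to\mathbb R$ and an order $\lambda\ge2$. For a distribution $\pi$ on $\Theta_0$, put

$$
W_{q,\pi}(y)=\sum_{\theta\in\Theta_0}\pi(\theta)\big(e^{-q(\theta)}\varphi_\theta(y)\big)^\lambda,
\qquad
Z_q=\max_\pi\int W_{q,\pi}^{1/\lambda}\,dy .
$$

The maximum is attained, by continuity on the simplex. Fix a maximizer $\pi_q$. The **Rényi-center mechanism** outputs $y$ with density

$$
P_q=W_{q,\pi_q}^{1/\lambda}/Z_q .
$$

For the analysis only, we also draw a hidden $\theta^\circ\in\Theta_0$ with

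$$
\Pr[\theta^\circ=\theta\mid y]=\pi_q(\theta)\big(e^{-q(\theta)}\varphi_\theta(y)\big)^\lambda/W_{q,\pi_q}(y).
$$

> **Algorithm 2: Hint-Cluster**
>
> **Input:** a power of two $T$. Let $\Theta_0$ be the product of $k$ copies of a $1/M$-net of $\mathbb B$.
>
> 1. Put each client in a set $S$ independently with probability $p=\varepsilon/4$.
> 2. Draw $y\sim P_q$, with $q=\frac1{16}\sum_{i\in S}\ell_i$ and $\lambda=2+2\ln(1/\delta)$.
> 3. Run Algorithm 1 on all clients, with $\sigma^2=40T\ln(2/\delta)/(\varepsilon M)^2$.

### 3.4 Effects of $T$: Hint Accuracy Versus Privacy

More hints let the clients allocate their updates more accurately, with error about $\sqrt{k/T}$. More hints are also harder to release privately, and this adds about $T/(\varepsilon M)$ to the loss of $\theta^\circ$. Neither term involves $d$, and balancing them gives $N^{-1/3}$. The dimension enters only through the gradient noise, exactly as it does with known labels.

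## 4 Theoretical Analysis

### 4.1 Privacy Analysis

**Theorem 4.1 (Rényi-center mechanism).** *For every finite $\Theta_0\subset\Theta$, every score $q$ and every $\lambda\ge2$:*

1. *If $\|q-q'\|_\infty\le\Delta$, then $D_\lambda(P_{q'}\|P_q)\le4\Delta$.*
2. *$\mathbb E\,q(\theta^\circ)\le\min q+\lambda T$.*
3. *The hints $y$ are valid for $\theta^\circ$.*
4. *For each $t\le 2T$, the law of $y^{<t}$ has KL divergence at most $t/2$ from $\mathcal N(0,kI)^{\otimes t}$.*

No bound depends on $d$ or $|\Theta_0|$, and $q$ is arbitrary.

**Theorem 4.2.** *Hint-Cluster is $(\varepsilon,\delta)$-DP.*

We prove both theorems in Appendix A.

### 4.2 Convergence of Hint-Cluster

Given valid hints, define

$$
m^t=\mathbb E[\theta^\circ\mid y^{<t}],\qquad\vartheta=\frac1T\sum_{t=T}^{2T-1}m^t .
$$

In Hint-Cluster the dataset is fixed, and these expectations also average over $S$.

**Lemma 4.3.** *Run Algorithm 1 with valid hints, and with noise independent of $(y,\theta^\circ)$. Then*

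$$
\mathbb E\,\mathcal L(\bar\theta)\le\mathbb E\,\mathcal L(\vartheta)+8\sqrt{k\ln(2k)/T}+k\sigma\sqrt{d/T}.
$$

The hidden solution $\theta^\circ$ is nearly optimal only for the subsample $S$, and it may overfit. The next lemma shows that $\vartheta$ is nevertheless good for all clients.

**Lemma 4.4.** *In Hint-Cluster, $\mathbb E\,\mathcal L(\vartheta)-\mathcal L^*=O\big(\sqrt{k\Lambda/T}+\lambda T/(\varepsilon M)\big)$.*

**Theorem 4.5.** *For a suitable $T$ and every dataset, Hint-Cluster satisfies*

$$
\mathbb E\,\mathcal L(\bar\theta)-\mathcal L^*
=O\left(\Big(\frac{\ln(Mk)\ln(1/\delta)}{N}\Big)^{1/3}+\frac{\sqrt{d\ln(1/\delta)}}{N}\right).
$$

The proofs are in Appendix B. They use only (1), convexity of the $F_i$, and $\ell_i(0)=0$. The theorem therefore also covers mixture likelihoods $\ell_i(\theta)=-\ln\sum_j\omega_je^{-F_i(\theta_j)}$ with fixed mixing weights $\omega$.

### 4.3 Lower Bounds and the Minimax Rate

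**Theorem 4.6.** *There are absolute constants $c,C>0$ such that, if $2\le k\le M$, $d\ge C\ln k$ and $\delta\le c/M$, then*

$$
\mathcal E\ \ge\ c\,\min\left\{1,\ \frac{\sqrt d+\min\{d,N^{2/3}\}}{N}\right\}.
$$

We prove this in Appendix C. Some condition like $d\gtrsim\ln k$ is necessary, since otherwise $k$ fixed models cover the ball finely.

**Corollary 4.7 (Minimax rate).** *Under these conditions, the bound of Theorem 4.6 is tight up to factors polylogarithmic in $M$ and $1/\delta$.*

*Proof.* Take $|\Theta_0|\le(3M)^{kd}$. The exponential mechanism on $\Theta_0$ has excess loss $O(d\ln M/N)$ [5]. The output $0$ has excess loss at most 1. Use the best of these two algorithms and Hint-Cluster. ∎

**Discussion of the Price of Clustering.** For small $\alpha$, the number of clients needed for excess loss $\alpha$ is

$$
\tilde\Theta\Big(\frac{k}{\varepsilon\alpha}\big(\sqrt d+\min\{d,\alpha^{-2}\}\big)\Big).
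$$

The first term is the cost of averaging noise within clusters, which is the effect identified in [3]. The second is the cost of choosing among many possible clusterings. In our hard instance for this term, with high probability the optimal clusters are well separated and their sizes agree within a factor of two. Guaranteeing a minimum cluster size therefore cannot remove it.

### 4.4 A First-Order Variant

Pure noise acts as valid hints with probability $e^{-O(T)}$. We can therefore replace the Rényi-center mechanism by repetition and private selection [19, 20].

**Theorem 4.8.** *For $\alpha\in(0,1)$, there is an $(\varepsilon,\delta)$-DP algorithm with expected excess loss $O(\alpha)$ whenever*

$$
M\ge\tilde O\Big(\frac{k^{3/2}\sqrt d}{\varepsilon\alpha^2}+\frac{k}{\varepsilon\alpha^3}\Big).
$$

*In expectation it makes $M\exp(O(k\ln(2k)/\alpha^2))$ value and subgradient evaluations, with $O(d)$ arithmetic operations for each.*

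## 5 Conclusion

We determined the optimal privacy/utility tradeoff of federated clustering with convex Lipschitz losses, up to logarithmic factors. Unknown labels cost a polynomial factor in moderate dimension, and this factor disappears in high dimension. Our guarantees concern the participating clients, and the optimal algorithm is information-theoretic. We have not determined the rates for unseen clients or for strongly convex losses.

## Appendix A Privacy Analysis

### A.1 Proof of Theorem 4.1

Write $\pi=\pi_q$, $W=W_{q,\pi}$ and $Z=Z_q$. Note that $W>0$ everywhere.

**Part 1.** Let $\pi'$ be any distribution on $\Theta_0$ and put $W'=W_{q,\pi'}$. For $0<\tau<1$, optimality of $\pi$ gives

$$
\int\frac{((1-\tau)W+\tau W')^{1/\lambda}-((1-\tau)W)^{1/\lambda}}{\tau}\,dy
\le Z\,\frac{1-(1-\tau)^{1/\lambda}}{\tau}.
$$

The integrand is nonnegative. Letting $\tau\to0$ and applying Fatou's lemma,

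$$
\int W_{q,\pi'}\,W^{1/\lambda-1}\,dy\le Z.\tag{3}
$$

Take $\pi'=\pi_{q'}$. We have $W_{q',\pi'}\le e^{\lambda\Delta}W_{q,\pi'}$ and $Z\le e^\Delta Z_{q'}$. Hence, by (3),

$$
\int P_{q'}^\lambda P_q^{1-\lambda}
=\frac{Z^{\lambda-1}}{Z_{q'}^\lambda}\int W_{q',\pi'}W^{1/\lambda-1}
\le e^{\lambda\Delta}\Big(\frac Z{Z_{q'}}\Big)^\lambda\le e^{2\lambda\Delta}.
$$

Thus $D_\lambda(P_{q'}\|P_q)\le2\lambda\Delta/(\lambda-1)\le4\Delta$.

**Part 2.** For any measurable function $a(\theta,y)$, Jensen's inequality and the definition of $\theta^\circ$ give

$$
\mathbb E\,e^{a(\theta^\circ,y)}
\le\mathbb E\big(\mathbb E[e^{\lambda a}\mid y]\big)^{1/\lambda}
=\frac1Z\int\Big(\sum_\theta\pi(\theta)\big(e^{a(\theta,y)-q(\theta)}\varphi_\theta(y)\big)^\lambda\Big)^{1/\lambda}dy.\tag{4}
$$

Since $\|\theta\|^2\le k$ on $\Theta$, a Gaussian integral gives

$$
\mathbb E_{\varphi_0}(\varphi_\theta/\varphi_0)^\lambda=e^{\lambda(\lambda-1)T\|\theta\|^2/k}\le e^{\lambda(\lambda-1)T}.\tag{5}
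$$

Take $a=q$ in (4). By concavity of $x^{1/\lambda}$ and (5),

$$
\mathbb E\,e^{q(\theta^\circ)}
\le\frac1Z\,\mathbb E_{\varphi_0}\Big(\sum_\theta\pi(\theta)(\varphi_\theta/\varphi_0)^\lambda\Big)^{1/\lambda}
\le\frac{e^{(\lambda-1)T}}Z .
$$

A point mass at a minimizer of $q$ shows that $Z\ge e^{-\min q}$. Jensen's inequality now gives the claim.

**Part 3.** Let $a$ be the exponent in (2), and put $u(y)=(u^t(y^{<t}))_t$. Completing the square gives

$$
e^{a(\theta,y)}\varphi_\theta(y)=\varphi_\theta(y-ku(y)).
$$

The shift is the same for every $\theta$, so the right side of (4) equals $\int P_q(y-ku(y))\,dy$. Integrate over $y^{2T-1}$, then over $y^{2T-2}$, and so on. At each step the shift does not depend on the variable being integrated. The integral is therefore 1.

**Part 4.** Up to an additive constant, $\ln(P_q/\varphi_0)$ equals

$$
\frac1\lambda\ln\sum_\theta\pi(\theta)\exp\Big(\lambda\Big[-q(\theta)-\frac{T\|\theta\|^2}k+\frac1k\sum_s\langle y^s,\theta\rangle\Big]\Big).
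$$

This is $\sqrt{t/k}$-Lipschitz in $y^{<t}$ when the other hints are fixed. Let $f$ be the density of $y^{<t}$ relative to $\mathcal N(0,kI)^{\otimes t}$. It is an average of $P_q/\varphi_0$ over the other hints, so $\ln f$ is also $\sqrt{t/k}$-Lipschitz. The Gaussian log-Sobolev inequality [21] bounds the KL divergence by $\frac k2\mathbb E\|\nabla\ln f(y^{<t})\|^2\le t/2$. ∎

### A.2 Proof of Theorem 4.2

**Hints.** Adding, removing or replacing one member of $S$ changes $q$ by at most $1/8$. By Theorem 4.1(1) and the choice of $\lambda$, the map $S\mapsto y$ is $(1,\delta)$-DP under all three operations.

Let $D,D'$ differ in client $i$, and fix an event for $y$. Let $a_0$ be its probability given $i\notin S$. Let $a_1$ and $a_1'$ be its probabilities given $i\in S$, under $D$ and $D'$ respectively. Then $a_1\le e\min\{a_0,a_1'\}+\delta$. The unconditional probabilities $a,a'$ therefore satisfy

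$$
a-a'=p(a_1-a_1')\le p(e-1)\min\{a_0,a_1'\}+p\delta\le p(e-1)a'+p\delta .
$$

With $p=\varepsilon/4$, releasing $y$ is $(\varepsilon/2,\delta/2)$-DP.

**Training.** Fix $y$ and the earlier noisy averages. Client $i$'s message then depends only on $F_i$, and it has norm at most 1. So $G^t$ has sensitivity $2/M$, and for every order $\lambda'>1$,

$$
\text{Algorithm 1 is }\big(\lambda',\,2\lambda'T/(M\sigma)^2\big)\text{-RDP}.\tag{6}
$$

Take $\lambda'=1+4\ln(2/\delta)/\varepsilon\le5\ln(2/\delta)/\varepsilon$. The RDP parameter is then at most $\varepsilon/4$, which gives $(\varepsilon/2,\delta/2)$-DP. Composing the two stages proves the theorem. ∎

## Appendix B Convergence Analysis

### B.1 Properties of Valid Hints

**Lemma B.1.** *Let $y$ be valid hints for $\theta^\circ$.*

*(a) For any $u=u(y^{<t})$, we have $\mathbb E[e^{\langle u,y^t-m^t\rangle}\mid y^{<t}]\le e^{2k\|u\|^2}$.*

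*(b) Let $I$ be a set of rounds. For $b\in[K]$ and $t\in I$, let $u_b^t$ be a function of $y^{<t}$ with norm at most 1. Put $H=\sqrt{2k|I|\ln(K+1)}$. Then*

$$
\mathbb E\max_b\Big(\sum_{t\in I}\langle u_b^t,y^t-\theta^\circ\rangle\Big)_+\le H,
\qquad
\mathbb E\max_b\Big(\sum_{t\in I}\langle u_b^t,m^t-\theta^\circ\rangle\Big)_+\le3H .
$$

*Proof.* (a) Let $A$ be any event determined by $y^{<t}$. Apply (2) with $u^t=2u\mathbf 1_A$ and all other maps zero. This gives

$$
\mathbb E[e^{2\langle u,y^t-\theta^\circ\rangle}\mid y^{<t}]\le e^{2k\|u\|^2}.
$$

Given $y^{<t}$, the variable $\langle u,\theta^\circ-m^t\rangle$ is centered and lies in an interval of length $2\sqrt k\|u\|$. Hoeffding's lemma gives it the same bound. Cauchy–Schwarz combines the two.

(b) Suppose $\mathbb E\,e^{sX_b}\le e^{s^2v/2}$ for all $s>0$ and $b\in[K]$. The standard maximal inequality then gives $\mathbb E\max_b(X_b)_+\le\sqrt{2v\ln(K+1)}$. By (2), the first sums satisfy this hypothesis with $v=k|I|$. By iterating (a), the sums $\sum_{t\in I}\langle u_b^t,m^t-y^t\rangle$ satisfy it with $v=4k|I|$. Adding the two bounds gives $3H$. ∎

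When applying the lemma to a gradient for model $j$, we place that gradient in block $j$ of $\mathbb R^{kd}$.

### B.2 Proof of Lemma 4.3

Given the noise $\zeta$, the quantities $\theta^t$, $g^t$, $w^t$ and $G^t$ are functions of $y^{<t}$, and the hints remain valid. Define

$$
\Psi_i(z)=\max_j\frac1T\sum_{t<T}\langle g_{ij}^t,\theta_j^t-z_j\rangle .
$$

By (1) and convexity of $F_i$, we have $\ell_i(\bar\theta)-\ell_i(\vartheta)\le\Psi_i(\vartheta)$. The function $\Psi_i$ is convex and is determined by $(\zeta,y^{<T})$. Conditional Jensen gives $\mathbb E\Psi_i(m^t)\le\mathbb E\Psi_i(\theta^\circ)$ for $t\ge T$, so $\mathbb E\Psi_i(\vartheta)\le\mathbb E\Psi_i(\theta^\circ)$.

Now split $\theta_j^t-\theta_j^\circ=(\theta_j^t-y_j^t)+(y_j^t-\theta_j^\circ)$. By Lemma B.1(b),

$$
\mathbb E[\ell_i(\bar\theta)-\ell_i(\vartheta)]\le\frac1T\,\mathbb E\max_j\sum_{t<T}r_{ij}^t+\sqrt{2k\ln(2k)/T}.\tag{7}
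$$

**The clients' regret.** Let $\Phi^t=\kappa^{-1}\ln\sum_j\exp(\kappa\sum_{s<t}r_{ij}^s)$, and let $\bar r_{ij}^t=\langle g_{ij}^t,\theta_j^t-m_j^t\rangle\in[-2,2]$. We have $\Phi^{t+1}-\Phi^t=\kappa^{-1}\ln\sum_jw_{ij}^te^{\kappa r_{ij}^t}$. Jensen's inequality, Lemma B.1(a) and Hoeffding's lemma give

$$
\mathbb E[\Phi^{t+1}-\Phi^t\mid\zeta,y^{<t}]
\le\frac1\kappa\ln\sum_jw_{ij}^te^{\kappa\bar r_{ij}^t}+2k\kappa
\le\sum_jw_{ij}^t\bar r_{ij}^t+4k\kappa .
$$

Also $\Phi^0=\kappa^{-1}\ln k$ and $\Phi^T\ge\max_j\sum_{t<T}r_{ij}^t$. Sum over rounds and average over clients:

$$
\frac1M\sum_i\mathbb E\max_j\sum_{t<T}r_{ij}^t
\le5\sqrt{kT\ln(2k)}+\sum_{t<T}\mathbb E\langle G^t,\theta^t-m^t\rangle.\tag{8}
$$

**The server's regret.** Since $G^t$ is determined by $(\zeta,y^{<t})$, we may replace $m^t$ by $\theta^\circ$ in (8). Projection is nonexpansive, so

$$
\|\theta^{t+1}-\theta^\circ\|^2\le\|\theta^t-\theta^\circ\|^2-2\gamma\langle G^t+\zeta^t,\theta^t-\theta^\circ\rangle+\gamma^2\|G^t+\zeta^t\|^2 .
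$$

Here $\|G^t\|\le1$, and $\zeta^t$ is independent of $(G^t,\theta^t,\theta^\circ)$. Telescoping gives

$$
\sum_{t<T}\mathbb E\langle G^t,\theta^t-\theta^\circ\rangle
\le\frac k{2\gamma}+\frac{\gamma T}2(1+kd\sigma^2)\le\sqrt{kT}+k\sigma\sqrt{dT}.
$$

Substituting into (8) and then (7) proves the lemma. ∎

### B.3 Proof of Lemma 4.4

Let $n=pM$ and $\hat{\mathcal L}=\frac1n\sum_{i\in S}\ell_i$. The hints are valid given $S$, so they are also valid unconditionally. Write $T=2^L$. For $0\le l\le L$, define

$$
I_l=\{2^l,\dots,2^{l+1}-1\},\qquad
\vartheta^l=2^{-l}\sum_{t\in I_l}m^t,\qquad
\beta_l=5\sqrt{k\Lambda/2^l}.
$$

Then $\vartheta^L=\vartheta$. Put $\vartheta^{-1}=0$ and $\rho_l=\mathbb E\,\mathcal L(\vartheta^l)-\mathcal L^*\ge0$. We must bound $\rho_L$.

**Step 1: No client's loss decreases much along the chain.** Define

$$
\Xi_l(z)=\max_{i,j}\Big(2^{-l}\sum_{t\in I_l}\langle\nabla F_i(m_j^t),m_j^t-z_j\rangle\Big)_+ .
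$$

By (1) and convexity, $\ell_i(\vartheta^l)-\ell_i(z)\le\Xi_l(z)\le2$ for all $i$ and all $z\in\Theta$. Lemma B.1(b) gives $\mathbb E\,\Xi_l(\theta^\circ)\le\beta_l$. The function $\Xi_l$ is convex and is determined by $y^{<2^{l+1}}$. As in B.2, conditional Jensen gives $\mathbb E\,\Xi_l(\vartheta^{l'})\le\beta_l$ for all $l'>l$. In particular, $\rho_l\le\rho_L+\beta_l$.

Let $a_i^l=\ell_i(\vartheta^l)-\ell_i(\vartheta^{l-1})\in[-2,2]$. For $l\ge1$, its negative part is at most $\Xi_{l-1}(\vartheta^l)$. Using $|a|=a+2a_-$, we obtain

$$
\mathbb E\,\frac1M\sum_i|a_i^l|\le\rho_l-\rho_{l-1}+2\beta_{l-1}\le\rho_L+4\beta_l.\tag{9}
$$

The final bound also holds for $l=0$, since $|a_i^0|\le1\le\beta_0$.

**Step 2: Each increment generalizes.** For fixed $a\in[-2,2]^M$ and $0<\eta\le1/2$,

$$
\ln\mathbb E_S\exp\Big(\eta\sum_i(p-\mathbf 1_{i\in S})a_i\Big)
\le p\sum_i(e^{-\eta a_i}-1+\eta a_i)\le2p\eta^2\sum_i|a_i| .
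$$

The vector $a^l$ is a function of $y^{<2^{l+1}}$. By Theorem 4.1(4), the mutual information between these hints and $S$ is at most $2^l$.

The Donsker–Varadhan inequality states that $\mathbb E\,\psi(X,Y)\le I(X;Y)$ whenever $\mathbb E_Xe^{\psi(X,y)}\le1$ for every $y$. Apply it to

$$
\psi=\eta\sum_i(p-\mathbf 1_{i\in S})a_i^l-2p\eta^2\sum_i|a_i^l|,
$$

divide by $\eta n$, and use (9). This gives

$$
\mathbb E\Big[\frac1M\sum_ia_i^l-\frac1n\sum_{i\in S}a_i^l\Big]\le\frac{2^l}{\eta n}+2\eta(\rho_L+4\beta_l).
$$

At level $l$, choose $\eta=\eta_l=\frac1{10}2^{-3(L-l)/4}$. Then $\sum_l2\eta_l\le1/2$. Both $2^l/\eta_l$ and $\eta_l\beta_l$ grow geometrically in $l$. Since $\sum_la_i^l=\ell_i(\vartheta)$, summing over $l$ gives

$$
\mathbb E[\mathcal L(\vartheta)-\hat{\mathcal L}(\vartheta)]\le\rho_L/2+O(\beta_L+T/n).\tag{10}
$$

**Step 3: The loss on the subsample.** Let $X=|S|/n$, which has mean 1 and variance at most $1/n$. By Step 1 and the inequality $(x-2)_+\le(x-1)^2/4$,

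$$
\mathbb E[\hat{\mathcal L}(\vartheta)-\hat{\mathcal L}(\theta^\circ)]
\le\mathbb E[X\,\Xi_L(\theta^\circ)]
\le2\beta_L+2\,\mathbb E(X-2)_+\le2\beta_L+1/n .
$$

Since $q=n\hat{\mathcal L}/16$, Theorem 4.1(2) gives

$$
\mathbb E\,\hat{\mathcal L}(\theta^\circ)\le\min_{\Theta_0}\mathcal L+16\lambda T/n\le\mathcal L^*+1/M+16\lambda T/n .
$$

Adding these two bounds to (10) yields $\rho_L\le\rho_L/2+O(\beta_L+\lambda T/n)$. Since $n=\varepsilon M/4$, the lemma follows. ∎

### B.4 Proof of Theorem 4.5

If $k\Lambda\lambda>\varepsilon M$, the claimed bound is trivial, because the excess loss never exceeds 2. Otherwise $T_0=(k\Lambda)^{1/3}(\varepsilon M/\lambda)^{2/3}\ge1$, and we let $T$ be the power of two in $[T_0,2T_0)$. Then

$$
\sqrt{k\Lambda/T}+\frac{\lambda T}{\varepsilon M}=O\big((\Lambda\lambda/N)^{1/3}\big),
\qquad
k\sigma\sqrt{d/T}=\frac{\sqrt{40d\ln(2/\delta)}}N .
$$

Lemmas 4.3 and 4.4 complete the proof. ∎

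### B.5 Proof of Theorem 4.8

Let $T=\lceil k\ln(2k)/\alpha^2\rceil$. One *run* draws $y\sim\varphi_0$, executes Algorithm 1, and reports $\bar\theta$ with the score $\mathcal L(\bar\theta)+\mathcal N(0,\sigma^2/T)$. We make $K$ independent runs, where $K\ge1$ is geometric with mean $e^{3T}$. We return the run with the lowest score. The stated running time is immediate.

**Privacy.** By (6) and the Gaussian mechanism, a run is $(\lambda',\varepsilon_0)$-RDP with $\varepsilon_0=4\lambda'T/(M\sigma)^2$. By [20, Theorem 2], the best of a geometric number $K$ of $(\lambda',\varepsilon_0)$-RDP runs is RDP of order $\lambda'$ with parameter at most $3\varepsilon_0+3\ln(\mathbb EK)/(\lambda'-1)$. So the choices

$$
\lambda'=1+\frac{2(9T+\ln(1/\delta))}\varepsilon,\qquad\sigma^2=\frac{24\lambda'T}{\varepsilon M^2}
$$

give $(\varepsilon,\delta)$-DP.

**Utility.** Let $\theta^*$ minimize $\mathcal L$, and put $\alpha_0=8\alpha+k\sigma\sqrt{d/T}$. Call a run successful if its excess loss is at most $2\alpha_0$.

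If $y$ were drawn from $\varphi_{\theta^*}$, Lemma 4.3 would apply with $\vartheta=\theta^*$. By Markov's inequality, the run would then succeed with probability at least $1/2$. By Cauchy–Schwarz and (5) with $\lambda=2$, an actual run succeeds with probability $p_0\ge e^{-2T}/4$. All runs fail with probability at most $1/(p_0\,\mathbb EK)\le4e^{-T}=O(\alpha)$.

The largest score noise has expected magnitude at most $(\sigma/\sqrt T)\sqrt{2\ln(2\,\mathbb EK)}=O(\sigma)$. The expected excess loss is therefore

$$
O\Big(\alpha+\frac{(k\sqrt d+\sqrt T)\sqrt{T+\ln(1/\delta)}}{\varepsilon M}\Big),
$$

which is $O(\alpha)$ under the stated condition. ∎

## Appendix C Proof of Theorem 4.6

### C.1 Setup

Fix an $(\varepsilon,\delta)$-DP algorithm. We give two distributions on datasets and bound its average excess loss on each. Symbols introduced in this appendix are local to it.

**Codes.** For every $s$, there is a set $\mathcal C_s\subset\{\pm s^{-1/2}\}^s$ of size at least $e^{s/32}$ with pairwise inner products at most $1/4$. To see this, choose points greedily. By Hoeffding's inequality, each choice excludes at most an $e^{-s/32}$ fraction of the cube.

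**Groups.** Let $d_0=\lfloor d/2\rfloor$. For $C$ large, $d_0$ exceeds any fixed constant, and $\mathcal C_{d_0}$ contains points $u_1,\dots,u_k$. Their pairwise distances exceed 1.

Fix $s\le d_0$. For a model in $\mathbb B$, let $u$ be twice its first $d_0$ coordinates, and let $x$ be twice its next $s$ coordinates. Then $\|x\|\le2$, and every pair with $\|u\|,\|x\|\le1$ is attainable. A client of group $g$ has *cost*

$$
\|u-u_g\|+h(x),
$$

where $h\ge0$ is convex and 1-Lipschitz. Its loss is one quarter of its cost, so the loss is convex and 1-Lipschitz. We fill the dataset up to $M$ clients with zero losses.

A model *belongs* to group $g$ if $\|u-u_g\|<1/2$. Each model belongs to at most one group. It costs at least $1/2$ for the clients of every group to which it does not belong.

**Copies.** Each random loss is held by $r\le1/\varepsilon$ clients. By group privacy, replacing all $r$ copies increases the probability of an event by at most a factor $e$ and an additive term $\delta'=er\delta$.

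### C.2 The Cost of Averaging

We show that $\mathcal E=\Omega(\min\{1,\sqrt d/N\})$. Set

$$
s=d_0,\qquad r=\min\{\lfloor1/\varepsilon\rfloor,\lfloor M/k\rfloor\},\qquad
b=\min\{\lfloor\sqrt s/500\rfloor,\lfloor M/(kr)\rfloor\}\ge1 .
$$

For each of $k$ groups independently, draw $\nu$ uniformly from $[-1,1]^s$. Then draw $z_1,\dots,z_b\in\{\pm1\}^s$ with independent coordinates and mean $\nu$. For each $l\in[b]$, the group has $r$ clients with

$$
h(x)=\tfrac15\big(\tfrac16-\langle x,z_l\rangle/\sqrt s\big)_+ .
$$

Note that $h\le1/2$ when $\|x\|\le2$.

**A good solution.** Give each group the model $(u_g,\nu/\sqrt s)$. The quantity $\langle\nu,z_l\rangle/s$ has mean $1/3$ and variance at most $1/s$. The expected cost per client is therefore at most $1/(5\sqrt s)$.

**The private solution.** If exactly one output model belongs to $g$, let $x^g$ be its $x$-part. Otherwise let $x^g=0$. In every case, a client of group $g$ holding $z_l$ satisfies

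$$
5\cdot\text{cost}\ \ge\ \tfrac16\,\mathbf 1[\text{at most one model belongs to }g]-\langle x^g,z_l\rangle/\sqrt s.\tag{11}
$$

The indicator equals 1 for at least $k/2$ groups.

Let $x'$ be the value of $x^g$ when $z_l$ is replaced by a fresh draw. Given $\nu$, it is independent of $z_l$, so $\mathbb E|\langle x',z_l-\nu\rangle|\le2$. These inner products are at most $4\sqrt s$. Integrating the group privacy inequality over their upper tails gives

$$
\mathbb E\langle x^g,z_l-\nu\rangle\le2e+4\sqrt s\,\delta'.
$$

By Laplace's rule of succession, $\mathbb E[\nu\mid z_1,\dots,z_b]=\sum_lz_l/(b+2)$. Moreover, $x^g$ is independent of $\nu$ given $z_1,\dots,z_b$. Hence

$$
\frac1b\sum_l\frac{\mathbb E\langle x^g,z_l\rangle}{\sqrt s}
=\frac{b+2}{2b\sqrt s}\sum_l\mathbb E\langle x^g,z_l-\nu\rangle
\le\frac{3eb}{\sqrt s}+6b\delta' .
$$

The first term is below $0.02$. The second is at most $6ec$, because $br\le M$ and $\delta\le c/M$. Now average (11) over the $kbr$ clients. For small $c$, the expected excess cost per client is at least a positive constant. Therefore

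$$
\mathcal E=\Omega(kbr/M)=\Omega(\min\{1,\sqrt d/N\}).\tag{12}
$$

### C.3 The Cost of Selection

We show that $\mathcal E=\Omega(s/N)$ for

$$
s=\min\{d_0,\lfloor(N/5)^{2/3}\rfloor\}.
$$

We may assume that $s$ exceeds a large constant. Otherwise $N=O(1)$, and (12) already proves the theorem.

Set $r=\lfloor1/\varepsilon\rfloor$ and $b=\lfloor s/64\rfloor$. There are $\lfloor k/2\rfloor$ main groups, each with two kinds of clients.

- *Spreading clients.* For each coordinate $a\in[s]$ and each sign, there are $r\lceil\sqrt s\rceil$ clients with $h(x)=(s^{-1/2}\mp x_a)_+$.
- *Selecting clients.* Draw independent uniformly random subsets $V_1,\dots,V_b$ of $\mathcal C_s$. For each $l\in[b]$, there are $r$ clients with $h(x)=\operatorname{dist}(x,\operatorname{conv}(V_l\cup\{0\}))$.

If $k$ is odd, add one extra group of $rs\lceil\sqrt s\rceil$ clients with $h=0$. The total number of clients is at most $5krs^{3/2}\le M$.

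The spreading clients push both models of a group away from the origin. The selecting clients then force a choice among exponentially many directions.

**A good solution.** In a given main group, the sets $V_l$ have a common point $v$, except with probability

$$
(1-2^{-b})^{|\mathcal C_s|}\le\exp(-e^{s/64}).
$$

The models $(u_g,v)$ and $(u_g,-v)$ then give every client of the group zero cost. If there is no common point, use any $v\in\mathcal C_s$, and each selecting client pays at most 1. The extra group is served at zero cost by $(u_g,0)$. The expected optimal total cost is thus at most

$$
krb\exp(-e^{s/64}).\tag{13}
$$

**The private solution.** For a main group $g$, let $A_g$ be the event that at most two output models belong to $g$. Let $A'_g\subset A_g$ be the event that, in addition, each of them has $\|x\|\ge0.9$.

*Case 1: $A_g\setminus A'_g$ occurs.* Some model of the group has $\|x\|<0.9$. For each coordinate $a$, the value $x_a$ is the largest or the smallest among the group's models. The spreading clients of the corresponding sign each pay at least $s^{-1/2}-|x_a|$. This also holds if they use an outside model, since $s^{-1/2}\le1/2$. Their total cost is at least

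$$
r\sqrt s\,(\sqrt s-\|x\|_1)\ge rs/10 .
$$

*Case 2: $A'_g$ occurs.* For each model $x$ of the group, at most one $v\in\mathcal C_s$ has $\langle v,x/\|x\|\rangle>0.8$. Indeed, two such points would give $\|v+v'\|>1.6$, and hence $\langle v,v'\rangle>1/4$.

Suppose a set $V$ omits these at most two points. Then every model of the group is at distance at least $0.9-0.8=0.1$ from $\operatorname{conv}(V\cup\{0\})$. A random $V$ that is independent of the output omits them with probability at least $1/4$.

Now replace $V_l$ in the input by an independent copy. The new output has the same law as the old one, and it is independent of $V_l$. By group privacy,

$$
\tfrac14\Pr[A'_g]\le e\,\Pr[\text{the clients holding }V_l\text{ each pay at least }0.1]+\delta' ,
$$

where the probability on the right refers to the original output.

Combining the two cases, the expected total cost of group $g$ is at least

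$$
\frac{rb}{40e}\big(\Pr[A_g]-4\delta'\big).
$$

At most $\lfloor k/3\rfloor$ groups receive three or more models. If $k\ne3$, then $A_g$ holds for at least $\lfloor k/2\rfloor-\lfloor k/3\rfloor\ge k/9$ main groups. If $k=3$, either $A_g$ holds for the single main group, or the extra group receives no model and pays at least $rs/2$. In all cases the expected total cost is at least

$$
\frac{krb}{40e}\Big(\frac19-4\delta'\Big).
$$

We have $\delta'\le ec$, because $r\le M$. For small $c$ and large $s$, subtracting (13) leaves $\Omega(krs)$. Hence

$$
\mathcal E=\Omega(krs/M)=\Omega\big(\min\{d,N^{2/3}\}/N\big).
$$

Together with (12), this proves Theorem 4.6. ∎
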